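\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sob}[1]{\mathcal{H}^{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dmax}{\overline{\Delta}}
\newcommand{\Dmin}{\underline{\Delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\begin{frontmatter}

\title{Nearest Neighbors Based on Derivatives When Each Curve Has Its Own Grid: Sharp Moment Conditions for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rossi and Villa-Vialaneix proved that learning from the order $m$ derivatives of smoothing splines is consistent when all the curves are sampled on one deterministic grid. This paper determines how far that assumption can be relaxed for the $k$-nearest neighbor classifier. Each curve has its own random finite grid, and the classifier, run with a deterministic nondecreasing sequence $k_n\to\infty$, $k_n/n\to0$, is asked to reach the Bayes risk of the fitted spline for every distribution. For $m\geq2$ it always does. For $m=1$, given the law of the number $N$ of sampling points, it does if and only if $\E N<\infty$. When $\E N=\infty$, there are polynomial curves and an independent grid for which the Bayes risk is zero while the upper limit of the error probability is as close to one as desired. For quasi-uniform grids (mesh ratio at most $R$, where $R\geq15$), the weakest moment condition on $N$ that ensures consistency with $m=1$ is $\E\log\log N<\infty$. The proofs rest on upper and lower bounds for the overlap of balls centered at splines with free knots.
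\end{abstract}

\end{frontmatter}

\section{Introduction}

Functional predictors are recorded at finitely many points. In spectrometry, these points are fixed by the instrument. In longitudinal studies, both the dates and the number of the measurements change from one subject to the next \citep{james_hastie,yao}. The recorded vectors then cannot be compared coordinate by coordinate. A standard remedy is to fit a spline to each of them and to compare the splines or their derivatives.

\citet{rossi_villa} justified the use of spline derivatives for a grid that is deterministic and common to all the curves. On such a grid, the splines fill a finite dimensional space, on which the distance based on the $m$-th derivative is Euclidean. Any consistent multivariate method, such as the $k$-nearest neighbor ($k$-NN) rule \citep{stone}, therefore reaches the Bayes risk of the spline. That risk tends to the Bayes risk of the whole curve as the grid is refined, and the order $m$ plays no role in the limit. With individual grids the first step of this argument is lost, because splines with a given number of free knots already span an infinite dimensional space.

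This is a real difficulty, since the $k$-NN rule is not universally consistent in an infinite dimensional Hilbert space \citep{preiss79,cerou}. Results for sampled curves such as those of \citet{forzani} start from the consistency of the rule on the whole curves, and so inherit restrictions on the distribution. In general metric spaces, the rule is consistent when the Lebesgue--Besicovitch differentiation theorem holds \citep{cerou}. For complete separable spaces, both the validity of that theorem for all measures and universal consistency are characterized by $\sigma$-finite dimension in the sense of Nagata \citep{preiss83,assouad,collins,pestov}. These characterizations concern all the distributions on a space at once, and do not say which ones are safe when the space is not. To our knowledge, the covering properties of splines with free knots have not been studied.

We allow each curve to be observed on its own random finite grid $T$, and we obtain the following for the $k$-NN rule, under the usual conditions on a deterministic nondecreasing sequence $k_n$.
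\begin{enumerate}
\item For $m\geq2$, the rule reaches the Bayes risk of the spline whatever the joint law of the curve, the label and the grid.
\item For $m=1$ and a given law of the number of points $|T|$, the same is true if and only if $\E|T|<\infty$. For every law with an infinite mean and every $\varepsilon>0$, we build a problem with zero Bayes risk on which the error has upper limit at least $1-\varepsilon$. The grid is independent of the curve and of the label, and the misclassified curve is a straight line.
\item For $m=1$ and quasi-uniform grids, as in \citet{rossi_villa}, it suffices that $\E\log\log|T|<\infty$. No function of smaller order can replace $\log\log$ once a mesh ratio of 15 is allowed.
\end{enumerate}
Thus the order of the derivative does matter asymptotically when the grids are individual.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:geometry} states two geometric results on splines with free knots. They lead to the consistency results of Section~\ref{sec:consistency} and to the lower bounds of Section~\ref{sec:lower}, which are applied in Section~\ref{sec:applications}. All the proofs are in Section~\ref{sec:proofs}.

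\section{Setup and notations}\label{sec:setup}

\subsection{Grids and smoothing splines}

For an integer $m\geq1$, the Sobolev space $\Sob{m}$ on $[0,1]$ is given the Hilbert norm
\begin{equation}\label{eq:norm}
\|u\|^2=\int_0^1 (D^mu)^2+\sum_{j=0}^{m-1}\bigl(D^ju(0)\bigr)^2 .
\end{equation}
This is the norm of \citet{rossi_villa}, with the boundary conditions of their experiments. Balls $B(x,r)$ are closed.

A \emph{grid} is a set $\tau=\{t_1<\dots<t_N\}\subset(0,1)$ with $N=|\tau|\geq\max(m,2)$. Its largest and smallest gaps are
\[
\Dmax_\tau=\max\{t_1,t_2-t_1,\dots,1-t_N\},\qquad \Dmin_\tau=\min_{l<N}(t_{l+1}-t_l).
\]
The grid is \emph{$R$-regular} if $\Dmax_\tau\leq R\,\Dmin_\tau$.

A \emph{smoothing rule} is a bounded function $N\mapsto\lambda(N)\geq0$, for instance a constant. The smoothing spline $\widehat x_\tau$ of $x\in\Sob m$ is the minimizer over $h\in\Sob m$ of
\[
\frac1N\sum_{l=1}^N\bigl(x(t_l)-h(t_l)\bigr)^2+\lambda(N)\int_0^1(D^mh)^2 .
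\]
If $\lambda(N)=0$, we take the interpolant that minimizes the integral. In both cases $\widehat x_\tau$ is a natural spline with knots in $\tau$ \citep{kimeldorf}, which we simply call a \emph{spline}. In particular, $D^m\widehat x_\tau$ is a linear combination of the functions $(t_l-\cdot)_+^{m-1}$.

For $m=1$, the splines are the continuous functions that are affine between consecutive knots and constant on $[0,t_1]$ and on $[t_N,1]$. Let $z$ be one of them, let $c_l$ be its slope on $(t_l,t_{l+1})$, and put $c_0=c_N=0$. The first order condition for the minimum shows that $z=\widehat x_\tau$ if and only if
\begin{equation}\label{eq:normal}
x(t_l)=z(t_l)+N\lambda(N)\,(c_{l-1}-c_l),\qquad l=1,\dots,N.
\end{equation}

\subsection{Nearest neighbors with individual grids}

Let $(X,Y,T)$ consist of a curve $X\in\Sob m$, a label $Y\in\{-1,1\}$ and a random grid $T$, and put $Z=\widehat X_T$. From $n$ independent copies of $(Z,Y)$, the $k$-NN rule predicts the label of a new spline by a majority vote among its $k_n$ nearest neighbors for the norm~\eqref{eq:norm}. Distance ties are broken by independent uniform marks. When $T$ is deterministic, this is the scheme of \citet{rossi_villa} applied to the $k$-NN rule.

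\begin{assump}\label{A:k}
The integers $1\leq k_n\leq n$ are deterministic and nondecreasing, with $k_n\to\infty$ and $k_n/n\to0$.
\end{assump}

Let $L_n$ be the error probability of the rule, averaged over the learning set, and let
\[
L^*_Z=\inf_\phi\Pb(\phi(Z)\neq Y),\qquad L^*=\inf_\phi\Pb(\phi(X)\neq Y).
\]
The rule is \emph{consistent} if $L_n\to L^*_Z$. Our analysis has three steps:
\begin{enumerate}
\item we bound the number of balls of a suitable covering that contain a given spline, and we exhibit splines that lie in many balls;
\item we turn the upper bound into a weighted maximal inequality, which gives consistency;
\item we repeat the extremal configurations at infinitely many scales, which gives the counterexamples.
\end{enumerate}

\section{Splines with free knots}\label{sec:geometry}

\subsection{Overlap of balls}

Moving a knot by $s$ moves a spline by about $s$ when $m\geq2$. When $m=1$, it adds to the derivative a multiple of the indicator of an interval of length $s$. The spline moves by about $\sqrt s$, and displacements at very different scales are almost orthogonal. Finitely many cones of small aperture, as in \citet{stone}, no longer cover the possible directions. The cost of this is measured by
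\[
\omega_1(\tau)=\min\Bigl\{|\tau|,\ \log\log\frac{16}{\Dmin_\tau}\Bigr\},\qquad \omega_m(\tau)=1\quad(m\geq2).
\]
Note that $\omega_m\geq1$.

\begin{proposition}\label{prop:cover}
The set of all splines in $\Sob m$ is covered by countably many compact sets $P$, each with a constant $C_P$, such that the following holds. For every $E\subset P$ and every function $r:E\to(0,1]$, one can select countably many of the balls $B(x,r(x))$, $x\in E$, so that they cover $E$ and so that, for every grid $\tau$, a spline with knots in $\tau$ lies in at most $C_P\,\omega_m(\tau)$ of them.
\end{proposition}

This is a covering theorem in the style of \citet{besicovitch}, in which the overlap depends on the point being covered. For $m=1$, the distance on $P$ mixes two homogeneities. Covering properties of such distances are not preserved by bi-Lipschitz changes \citep{ledonne}, so the proof has to work with the inner product itself.

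\subsection{Stars}

Let $m=1$, fix a smoothing rule, and let $\iota$ be the straight line $\iota(s)=s$. For $N\geq2$, consider the grids in which only the last point moves,
\[
\tau_N(t)=\Bigl\{\frac1{N+1},\dots,\frac{N-1}{N+1},\,t\Bigr\},\qquad t\in I_N=\Bigl[\frac N{N+1},\frac{N+1/2}{N+1}\Bigr],
\]
and let $z_N(t)\in\Sob1$ be the smoothing spline of $\iota$ on $\tau_N(t)$.

\begin{proposition}\label{prop:star}
\begin{enumerate}[(i)]
\item The map $z_N:I_N\to\Sob1$ is continuous, and the derivative of the spline $z_N(t)$ has support $[1/(N+1),t]$.
\item For every $N_0\geq2$ there are $b\geq2$, $\rho_0>0$ and $C$ with the following property. Let $2\leq N\leq N_0$, $J\geq1$, $\delta>0$ and $s_j=\delta\,b^{3^j}$. Suppose that $s_J\leq\rho_0$ and $[t,t+s_J]\subset I_N$, and put $x_j=z_N(t+s_j)$ for $1\leq j\leq J$. Then there is a spline $y$ with knots in $\tau_N(t)\cup\{t+s_1,\dots,t+s_J\}$ such that
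\[
\|x_j-y\|<\|x_j-x_i\|\qquad\text{for all } i\neq j .
\]
Moreover, $y,x_1,\dots,x_J$ are within $C\sqrt{s_J}$ of $z_N(t)$.
\end{enumerate}
\end{proposition}

We call this configuration a \emph{star} based at $z_N(t)$, with \emph{hub} $y$ and \emph{leaves} $x_1,\dots,x_J$. All the balls $B(x_j,\|x_j-y\|)$ are needed to cover the leaves, and all contain the hub. The hub has $N+J$ knots, at least $\delta$ apart, and $J$ can be of order $\log\log(1/\delta)$. This accounts for both terms in $\omega_1$.

\section{Consistency results}\label{sec:consistency}

\subsection{A fixed sampling law}

\begin{assump}\label{A:moment}
\textbf{Either} $m\geq2$, \textbf{or} $m=1$ and $\E\,\omega_1(T)<\infty$.
\end{assump}

\begin{theorem}\label{th:upper}
Under Assumptions (A\ref{A:k}) and (A\ref{A:moment}), $\lim_{n\to\infty}L_n=L^*_Z$.
\end{theorem}

The grid may depend on the curve and on the label. For $m=1$, Assumption (A\ref{A:moment}) holds if $\E|T|<\infty$. It also holds if $T$ is $R$-regular and $\E\log\log|T|<\infty$, since then $\Dmin_T\geq1/(R(|T|+1))$.

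\begin{remark}
The proof uses only that $Z$ is a spline with knots in $T$. The smoothing parameter may therefore be chosen for each curve from its own measurements, and these may be noisy. The proof also gives $L^2$ consistency of the $k$-NN regression estimate for a bounded response. Unbounded responses raise further difficulties in metric spaces \citep{gyorfi} and are not considered here.
\end{remark}

\subsection{Refining the grids}

We use the following bound of \citet{ragozin}, in the form given in Theorem~2 of \citet{rossi_villa}: for an $R$-regular grid, a constant $\lambda>0$ and $x\in\Sob m$,
\begin{equation}\label{eq:ragozin}
\|\widehat x_\tau-x\|_{L^2}^2\leq C_{R,m}\bigl(\lambda+|\tau|^{-2m}\bigr)\|D^mx\|_{L^2}^2 .
\end{equation}
It gives an extension to individual grids of the $k$-NN classification case of their main theorem.

\begin{corollary}\label{cor:iterated}
Let $(T_d)_{d\geq1}$ be $R$-regular random grids, each independent of $(X,Y)$ and satisfying (A\ref{A:moment}), with $|T_d|\to\infty$ in probability. Let $L_{n,d}$ be the error obtained with $T_d$ and a smoothing constant $\lambda_d>0$, where $\lambda_d\to0$. Under (A\ref{A:k}),
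\[
\lim_{d\to\infty}\lim_{n\to\infty}L_{n,d}=L^* .
\]
\end{corollary}

\section{Lower bounds for the first derivative}\label{sec:lower}

\subsection{The counterexample}

\begin{theorem}\label{th:lower}
Let $m=1$ and $\varepsilon\in(0,1)$. Let $\lambda$ be a smoothing rule and let $\pi$ be a law on $\{2,3,\dots\}$ with $\sum_NN\pi_N=\infty$. There are a pair $(X,Y)$, where $X$ is a random polynomial, and a random grid $T$ independent of $(X,Y)$, such that:
\begin{enumerate}[(i)]
\item $|T|$ has law $\pi$, and $\Dmax_T\leq3/|T|$;
\item $L^*=L^*_Z=0$;
\item for every nondecreasing sequence $1\leq k_n\leq n$ with $k_n/n\to0$, and however ties are broken,
\[
\limsup_{n\to\infty}L_n\geq1-\varepsilon .
\]
\end{enumerate}
If $\pi$ satisfies the stronger condition
\begin{equation}\label{eq:tail}
\limsup_{M\to\infty}\ (\log\log M)\sum_{N\geq M}\pi_N=\infty,
\end{equation}
then $T$ can be taken $15$-regular. Given countably many pairs $(\lambda,\pi)$, the same $(X,Y)$ can be used for all of them.
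\end{theorem}

Apply the last statement to constants $\lambda_d\to0$ and to laws that satisfy~\eqref{eq:tail} and are carried by $\{N\geq d\}$. All the hypotheses of Corollary~\ref{cor:iterated} then hold except (A\ref{A:moment}). Yet $L^*=0$ and $\limsup_nL_{n,d}\geq1-\varepsilon$ for every $d$.

\begin{remark}\label{rem:bounded}
The polynomials in Theorem~\ref{th:lower} may have very large norms. For interpolating splines ($\lambda\equiv0$) and under~\eqref{eq:tail}, they can be replaced by piecewise linear curves with $\|X\|\leq4$.
\end{remark}

\subsection{Sharp moment conditions}

\begin{corollary}\label{cor:sharp}
Let $m=1$, and fix a smoothing rule and a sequence $(k_n)$ satisfying (A\ref{A:k}).
\begin{enumerate}[(i)]
\item Let $\pi$ be a law on $\{2,3,\dots\}$. The rule is consistent for all $(X,Y,T)$ such that $|T|$ has law $\pi$ if and only if $\pi$ has a finite mean.
\item Let $R\geq15$ and $\psi:\{2,3,\dots\}\to[0,\infty)$. The rule is consistent for all $(X,Y,T)$ such that $T$ is $R$-regular and $\E\,\psi(|T|)<\infty$ if and only if
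\[
\liminf_{N\to\infty}\frac{\psi(N)}{\log\log N}>0 .
\]
\end{enumerate}
Both statements remain true if $T$ is required to be independent of $(X,Y)$.
\end{corollary}

\subsection{Discussion}

For each $N$, the $k$-NN rule is universally consistent on the linear splines with at most $N$ knots, but it is not on the union of these sets. Splines with many knots can act as hubs for splines with few knots. A hub with $N$ knots serves about $N$ leaves, so the grids of size $N$ can influence a probability of order $N\pi_N$. This is where the mean comes from.

The outer form of the counterexample, a Cantor measure perturbed by small masses placed at hubs, goes back to \citet{preiss79,preiss83}; see also \citet{cerou} and \citet{collins}. What is new is that stars exist among splines, that their size is governed by $\omega_1$, and that they can be produced by an independent grid whose number of points has a prescribed law. The obstruction concerns the $k$-NN rule only: other classifiers are consistent in every separable metric space \citep{hanneke}.

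\section{Applications}\label{sec:applications}

\subsection{Random sampling times}

If the sampling times form a point process with a finite expected number of points, Theorem~\ref{th:upper} applies for every $m$, however strongly the points cluster.

Suppose next that, given $|T|=N$, the times are independent with a density bounded by $B$. Conditionally on $|T|=N$, a union bound gives $\Pb(\Dmin_T\leq u)\leq BN^2u$, and hence $\E\log(1/\Dmin_T)\leq1+\log(BN^2)$. By Jensen's inequality, $\E\log\log|T|<\infty$ is sufficient for this design too, although its grids are not quasi-uniform.

\subsection{Choice of the derivative}

On the data of Theorem~\ref{th:lower}, and under (A\ref{A:k}), the error tends to zero if $m=2$ is used instead of $m=1$. Indeed, the curve with label $1$ is $\iota$, which is its own spline for $m=2$, while the other curves contain an additive constant with a continuous law. So $L^*_Z=0$ and Theorem~\ref{th:upper} applies.

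The error also tends to zero if the linear splines are kept but compared in $L^2$, without differentiation. They have the same form as the second derivatives of cubic splines, so the proof for $m=2$ covers them. In this example, taking one derivative destroys a consistency that holds with none and with two.

\section{Conclusion}

For nearest neighbor classification, the common grid of \citet{rossi_villa} can be dropped at no cost when $m\geq2$. When $m=1$, the price is a finite mean number of points, or a finite $\log\log$ moment for quasi-uniform grids. Usual designs meet these conditions, and neither can be replaced by a weaker moment condition.

Some questions remain. In Theorem~\ref{th:lower}, the last sampling time has a Cantor type law, and we do not know whether a moment condition is needed for independent times with a density. The failure is proved along a subsequence and for deterministic $k_n$, so it does not cover a choice of $k$ by validation. Finally, for regular grids we have found the best moment condition, but we have not classified the individual laws that have an infinite $\log\log$ moment and violate~\eqref{eq:tail}.

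\section{Proofs}\label{sec:proofs}

\subsection{Proposition~\ref{prop:cover}}

\paragraph{Step 1: reduction to chains}
Let $P$ be compact and $K\geq4$. A \emph{chain} of length $J$ at $y$ is a sequence of balls $B(x_j,r_j)$, $0\leq j\leq J$, with centers in $P$ and radii in $(0,1]$, which all contain $y$ and satisfy
\[
r_{j+1}\geq Kr_j,\qquad \|x_i-x_j\|>r_j\quad(i<j).
\]
It is enough to cover the splines by countably many compact sets $P$, which we call \emph{patches}, such that for some $C$ and $K$ depending on $P$:
\begin{enumerate}[(P1)]
\item for every $r>0$, a subset of $P$ of diameter at most $4r$ whose points are more than $r$ apart has at most $C$ elements;
\item a chain at a spline with knots in $\tau$ has length at most $C\omega_m(\tau)$.
\end{enumerate}
Indeed, for $g=0,1,\dots$ in turn, select one after the other balls with $2^{-g-1}<r(x)\leq2^{-g}$ whose centers are not yet covered, until none is left. Each generation $g$ is finite by compactness, and the selected balls cover $E$. By (P1), a point $y$ lies in at most $C$ balls of each generation. Balls that contain $y$ and come from generations at least $1+\log_2K$ apart form a chain, when ordered by increasing radius. So (P2) bounds the number of generations involved by a multiple of $\omega_m(\tau)$.

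For a chain at $y$ and any origin $\bar x$, put $u_j=x_j-\bar x$ and $e=y-\bar x$. Squaring $\|u_j-u_i\|>r_j\geq\|u_j-e\|$ gives
\begin{equation}\label{eq:basic}
2\ip{u_i}{u_j}-\|u_i\|^2<2\ip{u_j}{e}\qquad(i<j).
\end{equation}

\paragraph{Step 2: the case $m\geq2$}
Identify $\Sob m$ isometrically with $\R^m\times L^2$ through~\eqref{eq:norm}. For some $q\geq0$, every spline has the form
\[
\Phi(\theta)=\Bigl(v,\ Q+\sum_{l=1}^qa_l(t_l-\cdot)_+^{m-1}\Bigr),\qquad\theta=(v,Q,a,t),
\]
where $v\in\R^m$, $Q$ is a polynomial of degree less than $m$, all $a_l\neq0$, and $0<t_1<\dots<t_q<1$. These parameters form an open subset of a finite dimensional space. As $m\geq2$, the map $\Phi$ is $C^1$. Its differential is injective, because the functions $(t_l-\cdot)_+^{m-1}$ and $(t_l-\cdot)_+^{m-2}$ are linearly independent modulo polynomials. So each parameter is the center of a closed ball on which
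\[
\|\Phi(\theta)-\Phi(\theta')-A(\theta-\theta')\|\leq\tfrac1{20}\|A(\theta-\theta')\|,
\]
where $A$ is the differential at the center. Let $P$ be the image of this ball. Countably many such patches cover the splines. Each is bi-Lipschitz to a Euclidean ball, which gives (P1).

For distinct $x,x'\in P$, the unit vector $(x-x')/\|x-x'\|$ is within $1/10$ of the unit sphere of the range of $A$. Split that sphere into finitely many sets of diameter at most $1/2$. This sorts the differences $x-x'$ into finitely many classes, and two differences in one class make an angle whose cosine is at least $1-0.7^2/2\geq3/4$.

Take $K=4$ and $\bar x=x_0$. Then $\|e\|\leq r_0$, and $4r_0<\|u_i\|\leq\|u_j\|$ for $1\leq i<j$. If $u_i$ and $u_j$ were in the same class, \eqref{eq:basic} would give $\frac12\|u_i\|\|u_j\|<2r_0\|u_j\|$, which is false. Hence $J$ is at most the number of classes, for every $y$.

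\paragraph{Step 3: patches for $m=1$}
Identify $u\in\Sob1$ with the function equal to $u(0)$ on $[-1,0)$ and to $Du$ on $[0,1]$. This is an isometry onto a closed subspace of $L^2[-1,1]$, so it suffices to build patches in $L^2[-1,1]$. A spline with knots in $\tau$ becomes a step function with jumps in $\tau\cup\{0\}$.

For $-1<t_1<\dots<t_q<1$, let $x(t,c)$ be the step function with break points $t$ and successive values $c_0,\dots,c_q$. Fix $(t^*,c^*)$ such that all the jumps $a_l=|c^*_l-c^*_{l-1}|$ are positive. Let $P$ be the set of the $x(t,c)$ such that each coordinate of $(t,c)$ is within $\rho$ of the corresponding one of $(t^*,c^*)$, where $\rho=\rho(t^*,c^*)>0$ is small. Countably many of these compact sets cover all step functions. If $q=0$, then $P$ is a segment and the argument of Step~2 applies, so let $q\geq1$. Below, constants depend only on $(t^*,c^*)$.

Fix $x_0=x(t^0,c^0)\in P$. Let $V$ be the space of step functions with break points $t^0$, and let $\Pi$ be the orthogonal projection onto $V$. For $x=x(t,c)\in P$, put $w_x=x-x(t^0,c)$. This function equals $\operatorname{sgn}(t_l-t^0_l)(c_{l-1}-c_l)$ between $t^0_l$ and $t_l$, and it vanishes elsewhere. The steps of $x_0$ have lengths bounded below, so
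\begin{equation}\label{eq:proj}
\|\Pi w_x\|\leq C\|w_x\|_{L^1}\leq C'|t-t^0|_1 .
\end{equation}
Let $\bar x\in V$ and $u_x=x-\bar x$. Let $v_0,\dots,v_q$ be the coordinates of $\Pi u_x$ in an orthonormal basis of $V$, and define
\[
\xi(x)=\bigl(v_0|v_0|,\dots,v_q|v_q|,\ a_1^2(t_1-t^0_1),\dots,a_q^2(t_q-t^0_q)\bigr)\in\R^{2q+1}.
\]
Since $u_x-w_x\in V$, we have
\[
\ip{u_x}{u_{x'}}=\ip{\Pi u_x}{\Pi u_{x'}}+\ip{w_x}{w_{x'}}-\ip{\Pi w_x}{\Pi w_{x'}}.
\]
Suppose that $\xi=\xi(x)$ and $\xi'=\xi(x')$ lie in the same closed orthant. Near each $t^0_l$, the supports of $w_x$ and $w_{x'}$ are then nested, and the product of their values is $a_l^2+O(\rho)$. With~\eqref{eq:proj}, we get
\[
\ip{u_x}{u_{x'}}=\sum_{l=0}^q|v_l||v'_l|+\sum_{l=1}^qa_l^2\min\{|t_l-t^0_l|,|t'_l-t^0_l|\}+O\bigl(\rho\,|t-t^0|_1\bigr).
\]
Hence, if $\rho$ is small enough,
\begin{equation}\label{eq:energy}
\ip{u_x}{u_{x'}}\geq\sum_\alpha\min\{|\xi_\alpha|,|\xi'_\alpha|\}-\frac{|\xi|_1}{10},
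\qquad
\bigl|\,\|u_x\|^2-|\xi|_1\bigr|\leq\frac{|\xi|_1}{10}.
\end{equation}
For $\bar x=x_0$, we have $\Pi u_x=x(t^0,c-c^0)+\Pi w_x$. So \eqref{eq:proj} and \eqref{eq:energy} show that $\|x-x_0\|^2$ is comparable to $|c-c^0|^2+|t-t^0|_1$, uniformly on $P\times P$. Rescaling $c$ by $1/r$ and $t$ by $1/r^2$ gives (P1).

\paragraph{Step 4: chains for $m=1$}
Consider a chain at a spline $y$ with knots in $\tau$. Apply Step~3 with $x_0$ the center of the smallest ball and with $\bar x=\Pi y$. Then $e\perp V$, $\|e\|\leq r_0$ and $\|\bar x-x_0\|\leq r_0$. For $j\geq1$, it follows that $r_j-r_0\leq\|u_j\|\leq r_j+r_0$. Put
\[
s_j=|\xi(x_j)|_1/\min_la_l^2 .
\]
By~\eqref{eq:energy}, $s_j$ is comparable to $r_j^2$. In particular $s_j\leq C$, and $s_{j+1}\geq3s_j$ if $K$ is large.

Split $\R^{2q+1}\setminus\{0\}$ into finitely many cones, each contained in a closed orthant and meeting the $\ell^1$ unit sphere in a set of $\ell^1$ diameter at most $1/10$. It suffices to bound the number of indices $j\geq1$ with $\xi(x_j)$ in a given cone. Keep only these and renumber them $1,\dots,J$. For $i<j$,
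\[
\sum_\alpha\min\{|\xi_\alpha(x_i)|,|\xi_\alpha(x_j)|\}\geq\tfrac9{10}|\xi(x_i)|_1 .
\]
So \eqref{eq:basic} and \eqref{eq:energy} give
\[
\tfrac12|\xi(x_i)|_1<2\ip{u_j}{e}=2\ip{w_{x_j}}{e}.
\]
Extend $e$ by zero outside $[-1,1]$ and let
\[
F(s)=\sum_{l=1}^q\int_{t^0_l-s}^{t^0_l+s}|e| .
\]
The function $w_{x_j}$ is bounded by a constant and is supported within distance $s_j$ of the points $t^0_l$. Using also the Cauchy--Schwarz inequality, we find $C_1$, independent of $K$, such that
\begin{equation}\label{eq:F}
s_j\leq C_1F(s_{j+1})\quad(j<J),\qquad F(s)\leq C_1r_0\sqrt s\quad(s>0).
\end{equation}
Put $\delta=16C_1^4r_0^2$ and take $K$ so large that $s_1>\delta$. Then $C_1F(s_j)\leq s_j/2$ for all $j$.

Since $e$ is a step function, $F$ is continuous, nondecreasing and piecewise affine. Its break points lie in the set $\mathcal D$ of the distances from some $t^0_l$ to a point of $\tau\cup\{-1,0,1,t^0_1,\dots,t^0_q\}$. We claim that every interval $(s_j,s_{j+2})$ meets $\mathcal D$.

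Otherwise, $F$ has a constant slope $\kappa\geq0$ on that interval. By~\eqref{eq:F}, $s_j\leq s_j/2+C_1\kappa s_{j+1}$, so $s_j\leq2C_1\kappa s_{j+1}$. In the same way, $s_{j+1}\leq2C_1\kappa s_{j+2}$. Moreover,
\[
\kappa s_{j+2}/2\leq\kappa(s_{j+2}-s_j)\leq F(s_{j+2})\leq C_1r_0\sqrt{s_{j+2}} .
\]
Therefore $s_j\leq4C_1^2\kappa^2s_{j+2}\leq\delta$, a contradiction.

The claim gives $J\leq2|\mathcal D|+2\leq2q(|\tau|+q+3)+2$, which is the first bound in $\omega_1$.

For the second, let $h=\Dmin_\tau$. At most two points of $\tau$ are at distance less than $h$ from a given point. So $\mathcal D\cap[0,h)$ has at most $q(q+5)$ elements and, by the claim, only a bounded number of indices have $s_j<h$. Let $j_1$ be the first index with $s_{j_1}\geq h$, if there is one. By~\eqref{eq:F}, $s_{j+1}\geq s_j^2/\delta\geq s_j^2/s_{j_1}$. By induction,
\[
3^{2^i}\leq s_{j_1+1+i}/s_{j_1}\leq C/h\qquad\text{whenever } j_1+1+i\leq J .
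\]
Thus $J\leq C\log\log(16/h)$, and (P2) holds. \qed

\subsection{Proposition~\ref{prop:star}}

Subtracting consecutive equations in~\eqref{eq:normal} with $x=\iota$ gives
\[
(t_{l+1}-t_l)(1-c_l)=N\lambda(N)\,(2c_l-c_{l-1}-c_{l+1}),\qquad1\leq l\leq N-1 .
\]
This system is strictly diagonally dominant. So the slopes $c_l(t)$ of $z_N(t)$, and its value $t_1+N\lambda(N)c_1(t)$ at $0$, are smooth functions of $t\in I_N$. If the smallest of $c_1,\dots,c_{N-1}$ were not positive, its equation would have a positive left side and a nonpositive right side. All these slopes are therefore positive, and (i) follows.

Put $u(s)=z_N(t+s)-z_N(t)$, viewed as a step function on $[-1,1]$ as above. It is uniformly $O(s)$ on $[-1,t]$, it equals $c_{N-1}(t+s)$ on $(t,t+s)$, and it vanishes afterwards. For $0<s\leq s'$,
\[
\ip{u(s)}{u(s')}=c_{N-1}(t+s)\,c_{N-1}(t+s')\,s+O(ss').
\]
Hence there are positive constants $\alpha,\beta,\rho_0$, valid for all $N\leq N_0$ and all $t$, such that
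\begin{equation}\label{eq:helix}
\alpha s\leq\ip{u(s)}{u(s')}\leq\beta s\qquad(0<s\leq s'\leq\rho_0,\ t+s'\in I_N).
\end{equation}
Let $u_j=u(s_j)$ and $s_0=\delta b$, and define
\[
y=z_N(t)+e,\qquad e=\frac{\beta+1}\alpha\sum_{j=1}^J\frac{s_{j-1}}{s_j}\,u_j .
\]
This is a spline with the required knots. Since $s_{j-1}/\sqrt{s_j}=\sqrt\delta\,b^{-3^{j-1}/2}$, \eqref{eq:helix} gives $\|e\|^2\leq\delta$ when $b$ is large, for all $J$. All the products $\ip{u_i}{u_j}$ are nonnegative, so $\ip{u_j}{e}\geq(\beta+1)s_{j-1}$. Therefore
\[
\|x_j-y\|^2\leq\|u_j\|^2-2(\beta+1)s_{j-1}+\delta<\|u_j\|^2-2\beta s_{j-1}.
\]
For $i<j$, \eqref{eq:helix} gives $\|x_j-x_i\|^2\geq\|u_j\|^2-2\beta s_{j-1}$. For $i>j$, it gives $\|x_j-x_i\|^2\geq\|u_j\|^2+\alpha s_i-2\beta s_j\geq\|u_j\|^2$, provided that $b^2\geq2\beta/\alpha$. Finally, $\|u_j\|^2\leq\beta s_J$ and $\|e\|^2\leq s_J$. \qed

\subsection{Theorem~\ref{th:upper}}

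Let $\mu$ be the law of $Z$ and $\eta(x)=\E(Y\mid Z=x)$. For a bounded Borel function $f\geq0$ and $x$ in the support of $\mu$, let $\mathcal Mf(x)$ be the supremum of the $\mu$-averages of $f$ over the balls $B(x,r)$, $0<r\leq1$.

Fix a patch $P$ and $a>0$. For each $x\in P$ with $\mathcal Mf(x)>a$, choose such a ball on which the average exceeds $a$. Proposition~\ref{prop:cover} selects balls $B_i$ that cover these points and satisfy $\sum_i\mathbf 1_{B_i}(Z)\leq C_P\,\omega_m(T)$. With $\mu^*$ the outer measure, we obtain
\[
\mu^*\{x\in P:\mathcal Mf(x)>a\}\leq\frac1a\sum_i\int_{B_i}f\,d\mu\leq\frac{C_P}a\,\E\bigl[\omega_m(T)f(Z)\bigr].
\]
Let $\Omega(x,r)$ be the average of $|\eta-\eta(x)|$ over $B(x,r)$. For every bounded continuous $g$,
\[
\limsup_{r\to0}\Omega(x,r)\leq\mathcal M|\eta-g|(x)+|\eta-g|(x).
\]
So the set of the $x\in P$ where this upper limit exceeds $2a$ has outer measure at most $(C_P+1)a^{-1}\E[\omega_m(T)|\eta-g|(Z)]$. By (A\ref{A:moment}), $A\mapsto\E[\omega_m(T)\mathbf 1_A(Z)]$ is a finite Borel measure, so $g$ can be chosen to make this bound arbitrarily small. There are countably many patches, hence
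\begin{equation}\label{eq:lebesgue}
\lim_{r\to0}\Omega(x,r)=0\qquad\text{for $\mu$-almost every }x .
\end{equation}

The passage from~\eqref{eq:lebesgue} to consistency is classical \citep{devroye,cerou}; we recall it. Fix $x$ in the support satisfying~\eqref{eq:lebesgue}, and let $\eta_n(x)$ be the mean label of its $k_n$ nearest neighbors. Condition on the distance $\varrho_n$ and on the mark of the next neighbor. The first $k_n$ neighbors, in random order, are then independent. Their common law is a mixture of the laws of $(Z,Y)$ conditioned on the open and on the closed ball of radius $\varrho_n$. So $\eta_n(x)$ has conditional variance at most $1/k_n$, and conditional bias at most $\sup_{0<r\leq\varrho_n}\Omega(x,r)$ (zero if $\varrho_n=0$). Since $k_n/n\to0$, $\varrho_n\to0$ in probability. Dominated convergence gives $\E|\eta_n(Z)-\eta(Z)|^2\to0$, and $0\leq L_n-L^*_Z\leq\E|\eta_n(Z)-\eta(Z)|$. \qed

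\subsection{Corollary~\ref{cor:iterated}}

Let $Z_d$ be the spline built on $T_d$. By Theorem~\ref{th:upper}, the inner limit is $L^*_{Z_d}$. By independence, $L^*_{Z_d}\geq L^*$. For the converse we argue as \citet{farago}. By~\eqref{eq:ragozin}, $\|Z_d-X\|_{L^2}\to0$ in probability. Hence, for every continuous $g:L^2\to[-1,1]$,
\[
L^*_{Z_d}\leq\tfrac12\E[1-Yg(Z_d)]\longrightarrow\tfrac12\E[1-Yg(X)].
\]
The Borel sets of $\Sob m$ are Borel in $L^2$, so such functions approximate the Bayes classifier in $L^1$ of the law of $X$. The right side can thus be made arbitrarily close to $L^*$. \qed

\subsection{Theorem~\ref{th:lower}}

We speak of the \emph{regular case} when~\eqref{eq:tail} holds and regular grids are wanted, and of the \emph{general case} otherwise. Choose $N_0$ with $\sum_{N\leq N_0}\pi_N\geq1-\varepsilon/2$, and let $\Gamma=\bigcup_{2\leq N\leq N_0}z_N(I_N)$. By Proposition~\ref{prop:star}(i), $\Gamma$ is a finite union of disjoint compact arcs, and the derivative of a point $z_N(t)$ determines $(N,t)$.

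\paragraph{Step 1: on large grids, the spline of $\iota$ is far from $\Gamma$}
We claim that there are $N_1>N_0$ and $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:far}
\operatorname{dist}(\widehat\iota_\tau,\Gamma)\geq\gamma
\end{equation}
whenever $|\tau|\geq N_1$ and $\Dmax_\tau\leq3/|\tau|$.

If not, there are such grids $\tau^j$, with $|\tau^j|\to\infty$, whose splines $z^j$ converge in $\Sob1$, hence uniformly, to some $z\in\Gamma$. We may assume that the uniform laws $\nu_j$ on $\tau^j$ converge weakly to a law $\nu$. The bound on $\Dmax$ shows that $\nu$ has full support. The spline $z$ equals a constant $\kappa$ on some interval $(t,1)$. Let $\chi\geq0$ be a nonzero smooth function supported there, and let $\varphi=(\iota-\kappa)\chi$. The first order condition for $z^j$ reads
\[
\lambda(|\tau^j|)\int_0^1Dz^j\,D\varphi=\int(\iota-z^j)\varphi\,d\nu_j .
\]
The left side tends to $0$ because $\lambda$ is bounded. The right side tends to $\int(\iota-\kappa)^2\chi\,d\nu>0$. This proves the claim.

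For $N>N_0$, the spline of $\iota$ on the equispaced grid $\tau_N(N/(N+1))$ is not in $\Gamma$. After decreasing $\gamma$, \eqref{eq:far} therefore holds for all these equispaced grids as well.

\paragraph{Step 2: completing a set of knots}
Let $N\geq4$. Any grid $\sigma$ with $|\sigma|\leq N/2$ is contained in a grid $\tau$ such that
\begin{equation}\label{eq:complete}
|\tau|=N,\qquad\Dmax_\tau\leq\frac5{2N},\qquad\Dmin_\tau\geq\min\Bigl\{\Dmin_\sigma,\frac1{4N}\Bigr\}.
\end{equation}
To see this, start from the points $l/(2N)$, $1\leq l<2N$, and delete those at distance less than $1/(4N)$ from $\sigma$. Each point of $\sigma$ deletes at most one. Take $\sigma$, the surviving points with $l$ divisible by 4 (there are fewer than $N/2$), and enough other survivors to reach $N$ points.

\paragraph{Step 3: placing stars}
We construct, for each level $i\geq0$, finitely many disjoint closed nondegenerate subarcs $A$ of $\Gamma$, called \emph{cells}, with masses $m_A\geq0$. The cells of level $0$ are the arcs $z_N(I_N)$, with masses $\pi_N$.

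Suppose that level $i-1$ has been built and has $G$ cells. Level $i$ will use the grid sizes in a block $[M,M']$, where $M$ exceeds $N_1$, $4N_0$ and all the sizes used before. We claim that one can find such a block, a number $p_i>0$, finitely many stars $S$ with leaves in the interiors of the cells, and weights $w(S,N)\geq0$ for $M\leq N\leq M'$, such that:
\begin{enumerate}[(S1)]
\item each cell $A$ of level $i-1$ contains at least $\max\{1,m_A/p_i\}$ leaves;
\item $\sum_Sw(S,N)\leq\pi_N$ for each $N$, and $\sum_Nw(S,N)\geq8^ip_i$ for each $S$;
\item if $w(S,N)>0$, the hub of $S$ has at most $N/2$ knots, which in the regular case are at least $1/N$ apart;
\item the distance from a leaf to its hub is less than $\gamma$, and less than its distance to any other leaf of any of these stars.
\end{enumerate}

\emph{General case.} Take any admissible $M$. As $\pi$ has an infinite mean, there is $M'$ with $\sum_{N=M}^{M'}\pi_N\lfloor N/4\rfloor\geq2\cdot8^i$. For each $N$ in the block, allow $\lfloor\pi_N/(8^ip_i)\rfloor$ stars with $\lfloor N/4\rfloor$ leaves. Each has weight $8^ip_i$ on the size $N$ and weight zero on the other sizes. This provides at least $2/p_i-M'^2$ leaves.

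Deal the stars to the cells, passing to the next cell as soon as (S1) holds for the current one. This requires at most $1/p_i+GM'$ leaves, so there are enough stars if $p_i$ is small. Discard the others. Base the stars at distinct interior points of their cells. By Proposition~\ref{prop:star}, (S4) holds when $\delta$ is small. A hub has at most $N_0+N/4\leq N/2$ knots.

\emph{Regular case.} Fix an interior point of each cell. Base there one star with $\delta=1/M$ and $J=\lfloor\frac12\log\log M\rfloor$, and let $p_i=1/J$, so that (S1) holds. Since $3^J\leq(\log M)^{0.55}$, we have $s_J\to0$ as $M\to\infty$. So for all large $M$ these stars exist and satisfy (S3) and (S4). By~\eqref{eq:tail}, we can choose such an $M$, and then $M'$, with $J\sum_{N=M}^{M'}\pi_N\geq8^iG$. The weights $w(S,N)=\pi_N/G$ satisfy (S2).

\paragraph{Step 4: the cells, the grids and the curve of level $i$}
The cells of level $i$ are disjoint arcs around the leaves, of diameter at most $1/i$, each contained in its parent cell. The mass of a parent is divided equally among its children, so each child has mass at most $p_i$. Let $y_A$ be the hub attached to the new cell $A$. By (S4), if the arcs are short enough, there is $\theta_i>0$ such that
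\begin{equation}\label{eq:margin}
\|x-y_A\|+2\theta_i<\gamma\quad\text{and}\quad\|x-y_A\|+2\theta_i<\operatorname{dist}(x,A')
\end{equation}
for every cell $A$ of level $i$, every $x\in A$ and every other cell $A'$ of that level.

For each pair $(S,N)$ with $w(S,N)>0$, complete the knots of the hub of $S$ to an $N$-point grid as in~\eqref{eq:complete}. Move the points slightly so that these finitely many grids become pairwise disjoint, and call the result $\tau_{S,N}$. Let $y_{S,N}$ be the spline on $\tau_{S,N}$ that takes at each moved point the value of the hub at the original point. If the moves are small enough, then:
\begin{itemize}
\item $y_{S,N}$ is within $\theta_i$ of the hub;
\item $\Dmax_{\tau_{S,N}}\leq3/N$;
\item in the regular case, $\Dmin_{\tau_{S,N}}\geq1/(5N)$, so that the grid is $15$-regular.
\end{itemize}
Equation~\eqref{eq:normal} gives values on $\tau_{S,N}$ whose smoothing spline is $y_{S,N}$. The grids being disjoint, Lagrange interpolation provides a single polynomial $f_i$ whose smoothing spline on $\tau_{S,N}$ is $y_{S,N}$, for all the pairs $(S,N)$ of level $i$.

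\paragraph{Step 5: the distribution}
The nested cells define a measure on $\Gamma$ that gives each cell its mass and is carried by the cells of every level. Its image under $z_N(t)\mapsto\tau_N(t)$ defines the law of $T$ on $\{|T|\leq N_0\}$. For $N>N_0$, give probability $w(S,N)$ to each grid $\tau_{S,N}$, and give what remains of $\pi_N$ to the equispaced grid. Then (i) holds, and $T$ is $15$-regular in the regular case.

We treat directly a sequence of pairs $(\lambda,\pi)$ indexed by $d\geq1$; a single pair is repeated. The construction gives grids $T_d$, polynomials $f_{d,i}$ and numbers $\theta_{d,i}$. Define $(X,Y)$, independently of the grids, by
\[
(X,Y)=\begin{cases}(\iota,\,1)&\text{with probability }1-\varepsilon/2,\\ (f_{d,i}+\theta_{d,i}U,\,-1)&\text{with probability }\varepsilon\,2^{-d-i-1}\quad(d,i\geq1),\end{cases}
\]
where $U$ is uniform on $[0,1]$ and independent of everything else. Clearly $L^*=0$.

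Fix $d$ and drop it from the notation for the grid, the cells and the levels. If $Y=1$, then $Z\in\Gamma\cup\Gamma'$, where $\Gamma'$ is the countable set of the splines of $\iota$ on the grids used for $N>N_0$. If $Y=-1$, then, given the grid and the polynomial that was drawn, $Z$ is a fixed spline plus a constant with a continuous law. At most one constant puts $Z$ in $\Gamma$, and at most countably many put it in $\Gamma'$. So $Y=1$ exactly when $Z\in\Gamma\cup\Gamma'$, almost surely, which proves (ii).

\paragraph{Step 6: the error}
By (S2), $8^ip_i\leq1$. Let $n_i$ be the first $n$ with $k_n/n\leq2^{i+1}p_i$. Then $n_i\geq4^i/2$. Since $(k_n)$ is nondecreasing, $k_n/n\geq\frac12k_{n-1}/(n-1)$. So, with $n=n_i$ and $k=k_{n_i}$,
\begin{equation}\label{eq:window}
2^ip_i<k/n\leq2^{i+1}p_i .
\end{equation}
Suppose that the test point has $Y=1$ and $|T|\leq N_0$. Its spline $x$ then lies in a cell $A$ of level $i$. Consider the ball $\mathcal B=B(x,\|x-y_A\|+2\theta_i)$.

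By~\eqref{eq:far} and~\eqref{eq:margin}, a learning point with label $1$ falls in $\mathcal B$ only if it falls in $A$. By~\eqref{eq:window}, the expected number of such points is at most $np_i\leq2^{-i}k$. By Markov's inequality, there are fewer than $k/2$ of them with probability at least $1-2^{1-i}$.

A learning point with label $-1$ falls in $\mathcal B$ whenever its curve is $f_{d,i}+\theta_{d,i}U$ and its grid is one of the $\tau_{S,N}$, where $S$ is the star of $A$. By independence and (S2), the number of such points is binomial with mean at least
\[
n\,\varepsilon\,2^{-d-i-1}8^ip_i\geq\varepsilon\,2^{i-d-2}k .
\]
By Chebyshev's inequality, it is at least $k$ with a probability that tends to $1$ as $i\to\infty$, uniformly in $x$.

When both events occur, the $k$ nearest neighbors of $x$ lie in $\mathcal B$ and fewer than half of them have label $1$, so the rule errs. Therefore
\[
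\liminf_{i\to\infty}L_{n_i}\geq\Pb(Y=1,\ |T|\leq N_0)\geq(1-\varepsilon/2)^2\geq1-\varepsilon ,
\]
which proves (iii). \qed

\subsection{Remark~\ref{rem:bounded}}

In the regular case of Step~3, require $J\sum_{N=M}^{M'}\pi_N\geq8^iG^2$, so that each star has total weight at least $8^iGp_i$. In Step~4, do not move the grids (adding the weights of grids that coincide), and replace $f_i$ by one of the $G$ hubs of level $i$, drawn uniformly. As $\lambda\equiv0$, a hub is its own spline on every grid that contains its knots. The extra factor $G$ compensates for the draw, so Steps~5 and~6 are unchanged. Points of $\Gamma$ have norm at most $\sqrt2$, the hubs are within $\gamma\leq1$ of $\Gamma$, and $\theta_i\leq1$. Hence $\|X\|\leq4$. \qed

\subsection{Corollary~\ref{cor:sharp}}

In both parts, sufficiency follows from Theorem~\ref{th:upper} and the comments after it. Necessity in (i) is Theorem~\ref{th:lower}. In (ii), suppose that the lower limit is zero. Choose $M_1<M_2<\cdots$ with $\log\log M_j\geq4^j$ and $\psi(M_j)\leq4^{-j}\log\log M_j$. Let $\pi$ give $M_j$ a probability proportional to $2^j/\log\log M_j$. Then $\sum_N\pi_N\psi(N)<\infty$ and~\eqref{eq:tail} holds, so Theorem~\ref{th:lower} provides a $15$-regular counterexample with an independent grid. \qed

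\begin{thebibliography}{99}

\bibitem[Assouad and Quentin de Gromard(2006)]{assouad}
Assouad, P., Quentin de Gromard, T., 2006. Recouvrements, d\'erivation des mesures et dimensions. Revista Matem\'atica Iberoamericana 22, 893--953.

\bibitem[Besicovitch(1945)]{besicovitch}
Besicovitch, A.S., 1945. A general form of the covering principle and relative differentiation of additive functions. Proceedings of the Cambridge Philosophical Society 41, 103--110.

\bibitem[C\'erou and Guyader(2006)]{cerou}
C\'erou, F., Guyader, A., 2006. Nearest neighbor classification in infinite dimension. ESAIM: Probability and Statistics 10, 340--355.

\bibitem[Collins et~al.(2020)]{collins}
Collins, B., Kumari, S., Pestov, V.G., 2020. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. ESAIM: Probability and Statistics 24, 914--934.

\bibitem[Devroye(1981)]{devroye}
Devroye, L., 1981. On the almost everywhere convergence of nonparametric regression function estimates. Annals of Statistics 9, 1310--1319.

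\bibitem[Farag\'o and Gy\"orfi(1975)]{farago}
Farag\'o, T., Gy\"orfi, L., 1975. On the continuity of the error distortion function for multiple-hypothesis decisions. IEEE Transactions on Information Theory 21, 458--460.

\bibitem[Forzani et~al.(2020)]{forzani}
Forzani, L., Fraiman, R., Llop, P., 2020. Nonparametric regression based on discretely sampled curves. REVSTAT Statistical Journal 18, 1--26.

\bibitem[Gy\"orfi et~al.(2026)]{gyorfi}
Gy\"orfi, L., Pestov, V.G., Walk, H., Weiss, R., 2026. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

\bibitem[Hanneke et~al.(2021)]{hanneke}
Hanneke, S., Kontorovich, A., Sabato, S., Weiss, R., 2021. Universal Bayes consistency in metric spaces. Annals of Statistics 49, 2129--2150.

\bibitem[James and Hastie(2001)]{james_hastie}
James, G.M., Hastie, T.J., 2001. Functional linear discriminant analysis for irregularly sampled curves. Journal of the Royal Statistical Society, Series B 63, 533--550.

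\bibitem[Kimeldorf and Wahba(1971)]{kimeldorf}
Kimeldorf, G., Wahba, G., 1971. Some results on Tchebycheffian spline functions. Journal of Mathematical Analysis and Applications 33, 82--95.

\bibitem[Le Donne and Rigot(2019)]{ledonne}
Le Donne, E., Rigot, S., 2019. Besicovitch covering property on graded groups and applications to measure differentiation. Journal f\"ur die reine und angewandte Mathematik 750, 241--297.

\bibitem[Pestov(2025)]{pestov}
Pestov, V.G., 2025. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv preprint.

\bibitem[Preiss(1979)]{preiss79}
Preiss, D., 1979. Invalid Vitali theorems. In: Abstracta, 7th Winter School on Abstract Analysis, pp. 58--60.

\bibitem[Preiss(1983)]{preiss83}
Preiss, D., 1983. Dimension of metrics and differentiation of measures. In: General Topology and its Relations to Modern Analysis and Algebra V. Heldermann, pp. 565--568.

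\bibitem[Ragozin(1983)]{ragozin}
Ragozin, D.L., 1983. Error bounds for derivative estimates based on spline smoothing of exact or noisy data. Journal of Approximation Theory 37, 335--355.

\bibitem[Rossi and Villa-Vialaneix(2011)]{rossi_villa}
Rossi, F., Villa-Vialaneix, N., 2011. Consistency of functional learning methods based on derivatives. Pattern Recognition Letters 32, 1197--1209. arXiv:1105.0204.

\bibitem[Stone(1977)]{stone}
Stone, C.J., 1977. Consistent nonparametric regression. Annals of Statistics 5, 595--620.

\bibitem[Yao et~al.(2005)]{yao}
Yao, F., M\"uller, H.-G., Wang, J.-L., 2005. Functional data analysis for sparse longitudinal data. Journal of the American Statistical Association 100, 577--590.

\end{thebibliography}

\end{document}
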